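# Fast solution of Newton systems for a class of elliptic control problems with simultaneous control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Newton systems of elliptic optimal control problems, discretized by five- or seven-point schemes on a grid of $N=h^{-d}$ points, $d=2,3$. The diffusion coefficient is only bounded above and below, and the boundaries of the domain and the control region are $(d-1)$-dimensional. Each system contains two nonnegative weights. We solve it in $N+\mathcal D^{3-3/d}$ arithmetic operations, up to factors polylogarithmic in the size, the parameters and the accuracy. Here $\mathcal D$ measures the roughness of one weight, and the other is arbitrary. For pure state constraints the cost is thus nearly linear, whether or not the control acts on the active set. If constant control bounds are added and treated by a barrier, the adjoint equation itself bounds $\mathcal D$. Under a Slater condition, at iterates with moderate residual, the cost remains nearly linear without any assumption on either active set, provided that the product of the Tikhonov and barrier parameters is at least $h^{8/3}$ for $d=2$, or $h$ for $d=3$.

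**AMS MSC 2020:** 65F08, 49M41, 65N55

**Keywords:** preconditioner, optimal control, control constraints, state constraints, fast direct solver

## 1 Introduction

Once the control has been eliminated, a Newton step for a constrained elliptic control problem leads to a system

$$\mathcal K\begin{pmatrix}y\\p\end{pmatrix}=g,\qquad \mathcal K:=\begin{pmatrix}b&A\\A&-c\end{pmatrix}.\tag{1}$$

Here $A$ is the state operator, and $b,c\ge0$ act by multiplication. The weight $b$ is very large where the state constraint is active. The weight $c$ vanishes outside the control region, and it is zero or very small where a control bound is active.

Schiela and Ulbrich [17] analyzed a factorized preconditioner for (1). Their condition number bound grows like the square root of the critical parameter, or like its fourth root for smooth active sets. The gain requires that the control act where the state constraint is active. They leave the remaining state constrained problems as a second class for which no approach is known [17, Sec. 9]. For simultaneous constraints they conjecture a gain when the two active sets are disjoint, and expect a possible loss otherwise [17, Sec. 5.3].

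We treat these cases by a different method, for grid discretizations in two and three dimensions with $(d-1)$-dimensional boundaries (Assumption 2.1). Two facts underlie it.

First, the cost of solving (1) is governed by the simpler of the two weights. Theorem 2.2 bounds it by a Dirichlet-type energy of that weight, in which jumps across hypersurfaces are not counted. This gives nearly linear cost for the second class, with polylogarithmic dependence on all parameters.

Second, $c$ is not an arbitrary weight. It is a function of the adjoint state, whose source is bounded in $L_1$ under a Slater condition, and this bounds the energy of $\log c$. In Theorem 7.5 we obtain nearly linear cost for simultaneous constraints whose active sets may be irregular and may overlap. That theorem needs constant control bounds, a moderate residual, and a lower bound on the product of the Tikhonov parameter and the control barrier parameter. The state penalty is unrestricted. All our results concern a single Newton step in exact arithmetic.

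Factorized preconditioners related to [17] are studied in [15, 16]. Mardal, Nielsen and Nordaas [13] obtain robustness for limited observation when the control acts everywhere. The bounds of Haaf and Herzog [7] are uniform in the control and observation regions, but depend on the control cost. Antil, Kirk and Rakhimov [1] treat both kinds of constraints by domain decomposition and leave the convergence theory open. The general guarantee for (1) is that of nested dissection [6], with $O(N^{3-3/d})$ operations.

Our tools have several sources. Low-dimensional approximation of local solutions for rough coefficients is due to Bebendorf and Hackbusch [3] and Babuška and Lipton [2]; see Ma [12] for a general framework. Our solver combines their oversampled local spaces with nested compression, as in fast direct solvers [9]. Grading towards a hypersurface is familiar from [10]. The stopping rule in Section 4 is that of Fefferman and Phong [5] and Shen [18], and the use of the maximal function there follows the pointwise Hardy inequalities of [8]. The test function in Lemma 7.2 is a device of Boccardo and Gallouët [4].

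## 2 The discrete saddle point system

Let $d\in\{2,3\}$, $n=2^J\ge2$, $h=1/n$, $N=n^d$ and $\Omega\subset\{0,\dots,n-1\}^d$. We write $x\sim x'$ for nearest neighbors, and $\nabla_ev$ for the difference of $v$ along an edge $e=\{x,x'\}$ with a fixed orientation.

The norms $\|\cdot\|_{t,D}$ are unweighted $\ell^t$-norms over the points of $D$, or over the edges with both ends in $D$. The plain norm $\|\cdot\|$ is Euclidean or spectral. For $w\ge0$ we put $w(D):=\sum_Dw$.

Distances are taken in the maximum norm, and $D^{+t}$ is the set of lattice points within distance $t$ of $D$. A cube $Q$ of side $r$ has $r^d$ points, and $kQ:=Q^{+(k-1)r/2}$ for odd $k$. It is dyadic if $r$ is a power of two and its lowest corner lies in $r\mathbb Z^d$.

**Assumption 2.1.** (Standing assumptions) There are $\Lambda\ge1$, $\Theta\ge2$ and $\Sigma\subset\Omega$ with the following properties.

(i) With $1\le a_{xx'}=a_{x'x}\le\Lambda$ and $a_0\ge0$,
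$$(Av)(x)=\sum_{x'\in\Omega,\ x'\sim x}a_{xx'}\big(v(x)-v(x')\big)+a_0(x)v(x).$$

(ii) $\Sigma$ contains every point of $\Omega$ that has a neighbor outside $\Omega$. On $\Omega_0:=\Omega\setminus\Sigma$ we have $a_0\le\Lambda n^{-2}$.

(iii) A dyadic cube of side $s$ contains at most $\Lambda(s/r)^{d-1}$ dyadic cubes of side $r\le s$ that meet $\Sigma$.

(iv) $\|A\|,\|A^{-1}\|\le\Theta$ and $0\le b,c\le\Theta$.

Thus $h^{-2}A$ is a standard discretization of a diffusion operator with a bounded measurable coefficient. Dirichlet and Robin conditions enter through $a_0$ on $\Sigma$. Condition (iii) allows $\Sigma$ to consist of the grid points along finitely many Lipschitz hypersurfaces, including interior ones.

For $D\subset\Omega_0$ and a weight $w\ge0$ define, with $0/0:=0$,

$$\mathcal D_D(w):=\sum_{\{x,x'\}\subset D,\ x\sim x'}\left(\frac{w(x)-w(x')}{w(x)+w(x')}\right)^2,\qquad \mathcal D:=\sum_O\min\{\mathcal D_O(b),\mathcal D_O(c)\},\tag{2}$$

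where $O$ runs through the connected components of $\Omega_0$. For a multiple of a characteristic function, $\mathcal D_D(w)$ counts the edges across which it jumps. For positive $w$, the inequality $|\tanh t|\le|t|$ gives

$$\mathcal D_D(w)\le\tfrac14\|\nabla\log w\|_{2,D}^2.\tag{3}$$

We count real arithmetic operations, and charge $O(k^3)$ for a dense factorization or singular value decomposition of order $k$. Until Section 7, constants $C$ depend only on $\Lambda$. The symbol $\tilde O$ hides such a constant and a fixed power of $\log(n\Theta/\varepsilon)$.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $0<\varepsilon\le1/2$. A linear operator $\mathcal B$ with $\|I-\mathcal B\mathcal K\|\le\varepsilon$ can be constructed, and applied to a vector, in*

$$\tilde O\big(N+\mathcal D^{3-3/d}\big)$$

*operations. The algorithm is deterministic and does not need to know $\Sigma$ or $\mathcal D$.*

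Since $\mathcal D\le dN$, this bound is never worse than that of nested dissection, apart from logarithms. The proof occupies Sections 3 to 6.

### 2.1 Reduction to positive weights

If $\mathcal Kv=g$ with $v=(y,p)$, testing with $(y,-p)$ gives

$$\sum(by^2+cp^2)\le\|g\|\,\|v\|.\tag{4}$$

Hence $\|(by,cp)\|^2\le\Theta\|g\|\|v\|$. Inverting $A$ in both rows yields $\|v\|\le\Theta\|g\|+\Theta^{3/2}(\|g\|\|v\|)^{1/2}$, and therefore

$$\|\mathcal K^{-1}\|\le2\Theta^3.\tag{5}$$

Add $\eta:=\varepsilon/(8\Theta^3)$ to both weights. This does not increase $\mathcal D$, and the new matrix satisfies $\|\mathcal K_\eta^{-1}\|\le3\Theta^3$. If $\|I-\mathcal B\mathcal K_\eta\|\le\varepsilon/4$, then $\|\mathcal B\|\le4\Theta^3$, so $\|I-\mathcal B\mathcal K\|\le\varepsilon$.

After replacing $\Theta$ by $1/\eta$, it therefore suffices to prove Theorem 2.2 under the assumption

$$\Theta^{-1}\le b,c\le\Theta.\tag{6}$$

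Let $\mathcal K_D$ be the principal submatrix belonging to a set $D\subset\Omega$. The argument for (4) applies to it as well, and gives

$$\|\mathcal K_D^{-1}\|\le\Theta,\qquad\|\mathcal K\|\le2\Theta.\tag{7}$$

## 3 Local estimates for the state operator

Put $L:=A-a_0$, $\mathcal E(v,w):=\sum_ea_e\nabla_ev\nabla_ew=\langle Lv,w\rangle$, and $q:=12/7$. Let $D$ be a cube of side $\ell$ and let $v_D$ be the mean of $v$ on $D$. The Sobolev and Poincaré inequalities, applied to multilinear interpolants, give

$$\|v-v_D\|_{2,D}\le C\ell\|\nabla v\|_{2,D},\qquad\|v-v_D\|_{4,D}\le C\ell^{1+d/4-d/q}\|\nabla v\|_{q,D},\tag{8}$$

and $\|\varphi\|_6\le C\ell^{1-d/3}\|\nabla\varphi\|_2$ for $\varphi$ supported in $D$. We also use the following identity, which is checked edge by edge:

$$\mathcal E(\theta v,\theta v)=\langle Lv,\theta^2v\rangle+\sum_{e=\{x,x'\}}a_e(\nabla_e\theta)^2v(x)v(x').\tag{9}$$

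The next two lemmas are lattice versions of classical estimates of Stampacchia.

**Lemma 3.1.** *Let $D\subset\Omega_0$ be a cube of side $\ell$. Suppose that $w$ is supported in $D$ and that $\mathcal E(w,\varphi)=\langle f,\varphi\rangle+\sum_eF_e\nabla_e\varphi$ for all $\varphi$ supported in $D$. Then*

$$\|w\|_\infty\le C\big(\ell^{2-d/q}\|f\|_q+\ell^{1-d/4}\|F\|_4\big).$$

*Proof.* For $k\ge0$ let $\varphi=(w-k)_+$ and $m(k)=\#\{w>k\}$. Since $\nabla_ew\nabla_e\varphi\ge(\nabla_e\varphi)^2$, Hölder's inequality gives

$$\|\nabla\varphi\|_2^2\le C\big(\|f\|_q\|\varphi\|_6+\|F\|_4\|\nabla\varphi\|_2\big)m(k)^{1/4}.$$

Thus $\|\varphi\|_6\le\beta m(k)^{1/4}$ with $\beta=C(\ell^{2-2d/3}\|f\|_q+\ell^{1-d/3}\|F\|_4)$. It follows that

$$m(k')\le\beta^6(k'-k)^{-6}m(k)^{3/2}\qquad(k'>k\geq0).$$

By [11, Ch. II, Lemma B.1], this recursion implies $m(k)=0$ for $k=8\beta m(0)^{1/12}$. Now use $m(0)\le\ell^d$, and repeat the argument for $-w$. □

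**Lemma 3.2.** *Let $Q$ be a cube of side $r$ with $3Q\subset\Omega_0$. For every $v$,*

$$\operatorname{osc}_Qv\le C\big(r^{1-d/q}\|\nabla v\|_{q,3Q}+r^{2-d/2}\|Lv\|_{2,3Q}\big),\tag{10}$$

$$\|\nabla v\|_{1,Q^{+1}}\le C\big(r^{d/2-1}\|v\|_{2,3Q}+r\|Lv\|_{1,3Q}\big).\tag{11}$$

*For $r=1$ the last term in (11) can be omitted.*

*Proof.* For (10) we may assume $v_{3Q}=0$. Let $\theta=(1-\operatorname{dist}(\cdot,Q)/r)_+$, and let a bar denote the average over the two ends of an edge. The product rule $\nabla_e(vw)=\bar v_e\nabla_ew+\bar w_e\nabla_ev$ gives

$$\mathcal E(\theta v,\varphi)=\langle\theta Lv,\varphi\rangle-\sum_ea_e\nabla_ev\,\nabla_e\theta\,\bar\varphi_e+\sum_ea_e\bar v_e\nabla_e\theta\,\nabla_e\varphi.$$

So Lemma 3.1 applies to $\theta v$, with

$$\|f\|_q\le C\big(r^{d/q-d/2}\|Lv\|_{2,3Q}+r^{-1}\|\nabla v\|_{q,3Q}\big),\qquad\|F\|_4\le Cr^{-1}\|v\|_{4,3Q}.$$

Together with (8) this proves (10).

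For $r=1$, (11) is trivial. For $r\ge2$ let $w$ be supported in $3Q$ with $Lw=Lv$ there. If $\varphi$ solves the problem of Lemma 3.1 on $3Q$ with data $f,F$, then

$$\langle f,w\rangle+\sum_eF_e\nabla_ew=\langle Lv,\varphi\rangle\le\|\varphi\|_\infty\|Lv\|_{1,3Q}.$$

Taking suprema over $\|f\|_2\le1$ and over $\|F\|_\infty\le1$, we obtain

$$\|w\|_2\le Cr^{2-d/2}\|Lv\|_{1,3Q},\qquad\|\nabla w\|_1\le Cr\|Lv\|_{1,3Q}.$$

Finally apply (9) to $v-w$, with $\theta=\min\{1,(r-\operatorname{dist}(\cdot,Q))_+/(r-1)\}$. This gives $\|\nabla(v-w)\|_{2,Q^{+1}}\le Cr^{-1}\|v-w\|_{2,3Q}$, and (11) follows by the Cauchy–Schwarz inequality. □

## 4 A decay estimate with one arbitrary weight

Fix a power of two $H$. A *cell* is a dyadic cube of side $H$, and a *block* is a cube made of cells. Throughout this section $D\subset\Omega_0$ is a block, and

$$Ay=\sigma z,\quad Az=-Vy\quad\text{on }D,\qquad y\text{ has mean zero on each cell of }D,\tag{12}$$

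where $1\le\sigma\le2$ and $V\ge0$ is arbitrary. For a block $S\subset D$ put

$$E(S):=\sum_S(z^2+Vy^2),\qquad G(S):=E(S)+H^{-2}\|\nabla y\|_{2,S}^2.$$

By (8) on each cell,

$$H^{-4}\|y\|_{2,S}^2\le CG(S).\tag{13}$$

The energy flux of (12) contains the product $y\nabla z$. The energy does not control $\nabla z$, and the rough coefficient prevents a second summation by parts. The next lemma uses instead that $y$ is small wherever $z$ can oscillate.

**Lemma 4.1.** *Let $S$ be a block with $S^*:=S^{+16H}\subset D$. Then*

$$\sum_{x\in S}\sum_{x'\sim x}|y(x)z(x')-y(x')z(x)|\le CH\,G(S^*).$$

*Proof.* Each term is at most $|y(x)||z(x')-z(x)|+|z(x)||y(x')-y(x)|$. The second parts sum to at most $C\|z\|_{2,S}\|\nabla y\|_{2,S^*}\le CHG(S^*)$. For the first parts put $\zeta:=z^2+Vy^2+H^{-4}y^2$. Then $\zeta(S^*)\le CG(S^*)$ by (13). Note also that $a_0\le\Lambda H^{-2}$ on $D$.

*Step 1: a partition adapted to $V$.* Extend $V$ by zero outside $D$. Call a dyadic cube $Q$ of side $r\le H$ *light* if $r=1$ or $r^{4-d}V(5Q)\le1$. The maximal light cubes partition $\mathbb Z^d$, and those contained in $S$ partition $S$.

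If $Q$ is light and $r\ge2$, then every dyadic $Q'\subset3Q$ of side $r/2$ is light, because $5Q'\subset5Q$. Hence each maximal light cube that meets $3Q$ has side at least $r/2$.

Now let $Q_0,Q$ be maximal, with sides $r_0,r$, and let $Q_0$ meet $3Q$. Then $r_0\ge r/2$. If $r\le r_0$, then $Q$ meets $3Q_0$, so also $r\ge r_0/2$. The sides are thus comparable, and the cubes $3Q$ have bounded overlap.

*Step 2: the gradient of $z$.* Let $Q\subset S$ be maximal. If $r\ge2$, lightness gives

$$\|Lz\|_{1,3Q}\le V(3Q)^{1/2}\zeta(3Q)^{1/2}+\Lambda H^{-2}\|z\|_{1,3Q}\le Cr^{d/2-2}\zeta(3Q)^{1/2}.$$

By (11), for all $r\ge1$,

$$\|\nabla z\|_{1,Q^{+1}}\le Cr^{d/2-1}\zeta(3Q)^{1/2}.\tag{14}$$

*Step 3: the size of $y$.* If $r<H$, the parent $\hat Q$ of $Q$ is not light. Since $5\hat Q\subset11Q$, we have $V(11Q)>(2r)^{d-4}$. Consequently

$$\min_{11Q}y^2\le(2r)^{4-d}\zeta(11Q).$$

If $r=H$, then $y$ has mean zero on $Q$. In both cases $\|y\|_{\infty,Q}\le\operatorname{osc}_{11Q}y+Cr^{2-d/2}\zeta(11Q)^{1/2}$.

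We apply (10) to $11Q$, using $33Q\subset S^*$ and $|Ly|^2\le C\zeta$. The result is

$$\|y\|_{\infty,Q}\le Cr^{1-d/2}\big(g_Q+r\,\zeta(33Q)^{1/2}\big),\qquad g_Q:=r^{d/2-d/q}\|\nabla y\|_{q,33Q}.\tag{15}$$

*Step 4: summation.* All sums run over the maximal light cubes in $S$. By Step 1, $\sum_Q\zeta(3Q)\le C\zeta(S^*)$. For each fixed side length the cubes $33Q$ have bounded overlap. Summing over the dyadic sides $r\le H$ gives $\sum_Qr_Q^2\zeta(33Q)\le CH^2\zeta(S^*)$.

Let $\xi(x)$ be the sum of $|\nabla_ey|^q$ over the edges of $S^*$ at $x$. Let $\mathcal M\xi(x)$ be the supremum of the means of $\xi$ over the cubes containing $x$. Then $g_Q^2\le C\sum_{x\in Q}(\mathcal M\xi(x))^{2/q}$. Since $2/q>1$, the Hardy–Littlewood maximal theorem gives

$$\sum_Qg_Q^2\le C\sum_x\xi(x)^{2/q}\le C\|\nabla y\|_{2,S^*}^2\le CH^2G(S^*).$$

Multiplying (14) by (15) and using the Cauchy–Schwarz inequality, we obtain $\sum_Q\|y\|_{\infty,Q}\|\nabla z\|_{1,Q^{+1}}\le CHG(S^*)$. □

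**Proposition 4.2.** *There is an integer $k_0$, depending only on $\Lambda$, such that under (12)*

$$G(S)\le\tfrac14\,G(S^{+k_0H})$$

*for every block $S$ with $S^{+k_0H}\subset D$.*

*Proof.* Let $k\ge16$ be an integer, put $t=kH$, and suppose $S^{+3t}\subset D$. With $\theta=(1-\operatorname{dist}(\cdot,S)/t)_+$, the equations (12) give

$$\sum\theta(\sigma z^2+Vy^2)=\sum\theta(zAy-yAz)=\sum_{e=\{x,x'\}}a_e\big(\theta(x)-\theta(x')\big)\big(y(x)z(x')-y(x')z(x)\big).$$

Lemma 4.1 for the block $S^{+t}$ yields $E(S)\le Ck^{-1}G(S^{+2t})$. The same argument with $S^{+t}$ in place of $S$ shows

$$E(S^{+t})\le Ck^{-1}G(S^{+3t}).$$

Next, $yLy\le2|y||z|$ on $D$. Hence (9) and (13) give

$$H^{-2}\|\nabla y\|_{2,S}^2\le CH^{-2}\|y\|_{2,S^{+t}}E(S^{+t})^{1/2}+Ck^{-2}H^{-4}\|y\|_{2,S^{+t}}^2\le Ck^{-1/2}G(S^{+3t}).$$

Thus $G(S)\le Ck^{-1/2}G(S^{+3t})$. Choose $k$ large enough and put $k_0=3k$. □

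## 5 The dimension of local solution spaces

We return to (1), under assumption (6). A dyadic cube $Q$ is *tame* if $3Q\subset\Omega_0$ and at least one $w\in\{b,c\}$ satisfies $\max_{3Q}w\le2\min_{3Q}w$. It is *wild* if it meets $\Omega$ and is not tame. We write $\chi_D$ for multiplication by the characteristic function of $D$.

**Lemma 5.1.** *Let $Q$ be tame and $0<\tau\le1/2$. There are at most $C\log^d(\Theta/\tau)$ linear functionals such that $\|\chi_Qv\|\le\tau\|v\|$ whenever they vanish at $v$ and $\chi_{3Q}\mathcal Kv=0$.*

*Proof.* The homogeneous system is invariant under $(y,p,b,c)\mapsto(p,-y,c,b)$. So we may assume $c\le2c_0$ on $3Q$, where $c_0=\min_{3Q}c$. Then $z=c_0p$, $\sigma=c/c_0$ and $V=c_0b$ satisfy the two equations in (12) on $D=3Q$.

Let $r$ be the side of $Q$, and let $i\ge1$ be an integer. If $r<k_0i$, take all $2r^d$ entries of $v$ on $Q$ as functionals.

Otherwise let $H$ be the largest power of two with $k_0iH\le r$. Take the means of $y$ on the cells of $3Q$, of which there are at most $(6k_0i)^d$. If they vanish, then (6) and $i$ applications of Proposition 4.2 give

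$$\|\chi_Qv\|^2\le\Theta^2G(Q)\le4^{-i}\Theta^2G(3Q)\le C4^{-i}\Theta^4\|v\|^2.$$

A choice $i\le C\log(\Theta/\tau)$ is sufficient. □

For a dyadic cube $T$ of side $s\le n$ let

$$\nu_T:=1+\frac1s\sum_Qr_Q,$$

where the sum runs over all wild cubes $Q\subset3T$ with side $r_Q\le s$.

**Proposition 5.2.** *Let $0<\tau\le1/2$. There are at most $C\nu_T\log^d(n\Theta/\tau)$ linear functionals such that $\|\chi_Tv\|\le\tau\|v\|$ whenever they vanish at $v$ and $\chi_{3T}\mathcal Kv=0$.*

*Proof.* The case $s<4$ is trivial. Otherwise divide $3T$ into dyadic cubes of side $s/4$. Repeatedly split all wild cubes of side greater than one, and discard the cubes that miss $\Omega$. This partitions $3T\cap\Omega$ into tame cubes and single points, whose sides sum to at most $Cs\nu_T$.

Consider the layers $\Gamma_t=\{x\in\Omega:\operatorname{dist}(x,T)=t\}$ for $t=1,\dots,s/2$. A cube of side $r$ meets at most $r$ of them. Hence some layer $\Gamma_t$ meets at most $C\nu_T$ cubes of the partition. Each of these cubes satisfies $3Q\subset3T$.

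For the single points among them take both entries of $v$ as functionals. For the others take the functionals of Lemma 5.1, with tolerance $\tau/(2\Theta^2\sqrt N)$. If all these vanish, then $\|\chi_{\Gamma_t}v\|\le\tau\|v\|/(2\Theta^2)$.

On $T^{+(t-1)}\cap\Omega$ the vector $v$ solves a homogeneous system with Dirichlet data on $\Gamma_t$. So (7) gives $\|\chi_Tv\|\le2\Theta^2\|\chi_{\Gamma_t}v\|$. □

Let $\mathcal T_j$ be the set of dyadic cubes of side $2^j$ in $\{0,\dots,n-1\}^d$.

**Lemma 5.3.** *We have $\sum_{j=0}^J\sum_{T\in\mathcal T_j}\nu_T^3=\tilde O(N+\mathcal D^{3-3/d})$.*

*Proof.* There are two kinds of wild cubes. For the first kind, $3Q$ meets $\Sigma$. By Assumption 2.1(iii), $3T$ contains at most $C(s/r)^{d-1}$ such cubes of side $r$. They contribute at most $CJs^{d-2}$ to $\nu_T$.

For the second kind, $3Q$ lies in one component of $\Omega_0$, and both weights vary on it by more than a factor of two. We claim that then

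$$\mathcal D_{3Q}(w)\ge\frac1{CJ^2}\qquad\text{for }w=b\text{ and }w=c.\tag{16}$$

This is clear if $w$ changes by more than a factor of two along one edge. Otherwise $\|\nabla\log w\|_{2,3Q}^2\le9\mathcal D_{3Q}(w)$. Join any point of $3Q$ to $3Q$ by a chain of at most $CJ$ nested cubes whose sides grow by factors of at most two. By (8), consecutive means of $\log w$ differ by at most $C\|\nabla\log w\|_{2,3Q}$. Hence

$$\log2\le\operatorname{osc}_{3Q}\log w\le CJ\|\nabla\log w\|_{2,3Q},$$

which proves (16).

On each component use (16) for the weight that attains the minimum in (2). By bounded overlap, there are at most $CJ^2\mathcal D$ cubes of the second kind for each side $r$. Let $m_r(T)$ count those in $3T$. Since $m_r(T)\le(3s/r)^d$, we have $(r/s)m_r(T)\le3m_r(T)^{1-1/d}$. Therefore

$$\nu_T^3\le CJ^3s^{3d-6}+CJ^2\sum_rm_r(T)^{3-3/d}.$$

On a fixed level there are $N/s^d$ cubes $T$, and $\sum_Tm_r(T)\le CJ^2\mathcal D$. Since $3d-6\le d$ and $3-3/d\ge1$, summation over $T$, $r$ and $j$ proves the lemma. □

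## 6 A multilevel solver

Put $\tau:=\varepsilon(100\Theta^2)^{-J}$. We construct spaces $W_T$ of vectors supported in $T\cap\Omega$, and write $X_j:=\bigoplus_{T\in\mathcal T_j}W_T$.

**Algorithm 6.1.** (setup) For $T\in\mathcal T_0$ let $W_T$ consist of all vectors supported in $T\cap\Omega$. For $j=0,\dots,J-1$ and $T\in\mathcal T_{j+1}$ put

$$Y_T:=\bigoplus_{S\in\mathcal T_j,\ S\subset5T}W_S,\qquad[v]_T^2:=\|\chi_{3T}\mathcal Kv\|^2+\tau^2\|v\|^2.$$

Let $W_T$ be spanned by those left singular vectors of $\chi_T:(Y_T,[\cdot]_T)\to\ell^2$ whose singular values exceed $3\Theta$.

By construction, $W_T$ lies in the sum of the spaces of the children of $T$, and

$$\operatorname{dist}(\chi_Tv,W_T)\le3\Theta[v]_T\qquad(v\in Y_T).\tag{17}$$

Here and below, the distance of a vector from a subspace is Euclidean. On the top level $3T\supset\Omega$, so $\|v\|\le\Theta[v]_T$ by (7). Hence $X_J=\{0\}$.

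**Algorithm 6.2.** (application) Set $g_0=g$. For $j=0,\dots,J-1$ compute

$$w_T=\operatorname*{argmin}_{w\in Y_T}\ \|\chi_{3T}(\mathcal Kw-g_j)\|^2+\tau^2\|w\|^2\qquad(T\in\mathcal T_{j+1}),$$

$$w_j=\sum_{T\in\mathcal T_{j+1}}\chi_Tw_T,\qquad g_{j+1}=g_j-\mathcal Kw_j.$$

Return $\mathcal Bg:=\sum_jw_j$.

**Lemma 6.3.** *We have $\|I-\mathcal B\mathcal K\|\le\varepsilon$.*

*Proof.* Let $e_j=\mathcal K^{-1}g_j$, let $x_j$ be its orthogonal projection onto $X_j$, and put

$$\eta_j:=\|e_j-x_j\|+\tau\|e_j\|.$$

For $T\in\mathcal T_{j+1}$ we have $\chi_{5T}x_j\in Y_T$ and $\chi_{3T}\mathcal K\chi_{5T}=\chi_{3T}\mathcal K$. Let $v_T:=\chi_{5T}x_j-w_T$. The value of the local functional at $\chi_{5T}x_j$ exceeds its nonnegative minimum by exactly $[v_T]_T^2$. Hence

$$[v_T]_T^2\le\|\chi_{3T}\mathcal K(x_j-e_j)\|^2+\tau^2\|\chi_{5T}x_j\|^2.$$

Summing and using (7), we get $\sum_T[v_T]_T^2\le4\cdot5^d\Theta^2\eta_j^2\le(23\Theta\eta_j)^2$.

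Now $e_{j+1}=(e_j-x_j)+\sum_T\chi_Tv_T$, and the terms of the sum have disjoint supports. By (17) and $\tau\|v_T\|\le[v_T]_T$,

$$\eta_{j+1}\le2\eta_j+(3\Theta+1)\,23\Theta\,\eta_j\le100\Theta^2\eta_j.$$

Since $X_0$ is the whole space, $\eta_0=\tau\|e_0\|$. Since $X_J=\{0\}$, we conclude that $\|e_J\|\le\eta_J\le\varepsilon\|e_0\|$. Finally, $e_J=(I-\mathcal B\mathcal K)e_0$. □

**Lemma 6.4.** *We have $k_T:=\dim W_T\le C\nu_T\log^d(n\Theta/\tau)$.*

*Proof.* This is clear on level $0$. On the other levels, given $v\in Y_T$, let $v'$ be supported in $3T\cap\Omega$ with $\chi_{3T}\mathcal K(v-v')=0$. It depends linearly on $v$, and $\|v'\|\le\Theta[v]_T$ by (7). If the functionals of Proposition 5.2 vanish at $v-v'$, then

$$\|\chi_Tv\|\le\|v'\|+\tau\|v\|+\tau\|v'\|\le3\Theta[v]_T.$$

By the min–max principle, the number of singular values above $3\Theta$ is at most the number of these functionals. □

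*Proof of Theorem 2.2.* It remains to count operations. Since $\log(n\Theta/\tau)\le CJ\log(\Theta/\varepsilon)$, Lemmas 5.3 and 6.4 give

$$\sum_T(1+k_T^3)=\tilde O(N+\mathcal D^{3-3/d}),\tag{18}$$

where the sum runs over all levels.

For each cube $S$ we store two small matrices. The first, a transfer matrix, expresses an orthonormal basis of $W_S$ in the bases of the children of $S$. The second, $Z_S$, represents the form $\|\chi_S\mathcal Kv\|^2$ on the sum of the spaces $W_{S'}$ with $S'\subset3S$ on the same level. On level $0$ it is read off from $\mathcal K$.

For $T\in\mathcal T_{j+1}$, the Gram matrix of $[\cdot]_T$ is $\tau^2I$ plus the sum of the $Z_S$ with $S\in\mathcal T_j$, $S\subset3T$. The map $\chi_T$ is a coordinate projection. One Cholesky factorization and one singular value decomposition therefore give $W_T$. When the level is complete, $Z_T$ is obtained by adding the $Z_S$ of the children and applying the transfer matrices of the cubes in $3T$.

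Each of these operations involves a bounded number of cubes, and each cube is involved a bounded number of times. So the setup cost is bounded by (18).

In one step of Algorithm 6.2, the local right-hand sides are sums of the projections of $\mathcal K\chi_Sg_j$ onto the spaces $W_{S'}$ with $S'\subset3S$. Passing between grid values and coordinates in $W_{S'}$ uses each transfer matrix of $S'$ and its descendants once. This is done boundedly often for each $S'$. Together with the triangular solves, one step costs $O(N+\sum_Tk_T^2)$, and there are $J$ steps. □

For $b>0$, the matrix $K:=Ab^{-1}A+c$ represents the scalar product to which conjugate gradients are applied in [17].

**Corollary 6.5.** *Let Assumption 2.1 hold with $b\ge\Theta^{-1}$. Then $K$ has a symmetric positive definite preconditioner with condition number at most $2$, whose setup and application cost $\tilde O(N+\mathcal D^{3-3/d})$.*

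*Proof.* The lower right block of $-\mathcal K^{-1}$ is $K^{-1}$. Take $\varepsilon=1/(12\Theta^6)$, and let $B$ be the symmetric part of the same block of $-\mathcal B$. The transpose is applied at the same cost by reversing the linear steps of Algorithm 6.2. By (5), $\|B-K^{-1}\|\le2\varepsilon\Theta^3$. Since $\|K\|\le2\Theta^3$, the spectrum of $BK$ lies in $[2/3,4/3]$. □

## 7 Applications to constrained control problems

Put $A_h=h^{-2}A$, $(v,w)_h=h^d\langle v,w\rangle$ and $\|v\|_{L_t}=h^{d/t}\|v\|_t$. For a control region $\omega\subset\Omega$, constants $u_a<u_b$ and $\alpha>0$, consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2(\omega)}^2\quad\text{s.t.}\quad A_hy=\chi_\omega u,\quad u_a\le u\le u_b,\quad y\le\psi.$$

Assumption 2.1 remains in force. We also assume that $\Sigma$ contains all points of $\omega$ with a neighbor outside $\omega$. This covers Lipschitz subdomains and parts of the boundary.

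The state constraint is replaced by a term $\lambda(y-\psi)$ in the adjoint equation. Here $\lambda(t)=\gamma t_+$ for a penalty method, or $\lambda(t)=-1/(\gamma t)$ on $t<0$ for a barrier method, with $\gamma\ge1$. In both cases

$$\lambda\ge0,\qquad\lambda'\ge0,\qquad t\lambda(t)\ge-1.\tag{19}$$

The control is eliminated as $u=U(p)$. For the control reduced barrier method [19] with parameter $\mu>0$, $U$ is the inverse of

$$P(u)=\alpha u-\frac\mu{u-u_a}+\frac\mu{u_b-u},\qquad u_a<u<u_b.$$

For $\mu=0$ we take $U(p)=\operatorname{Proj}_{[u_a,u_b]}(p/\alpha)$, which gives the semismooth Newton method, with $U'\in\{0,1/\alpha\}$. The residuals of the optimality system at an iterate $(y,p)$ are

$$r_1=A_hp+y-y_d+\lambda(y-\psi),\qquad r_2=A_hy-\chi_\omega U(p).$$

After multiplication by $h^2$, the Newton matrix is (1) with

$$b=h^2\big(1+\lambda'(y-\psi)\big),\qquad c=h^2\chi_\omega U'(p).\tag{20}$$

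For the penalty method, Assumption 2.1(iv) holds with $\Theta=\max\{\|A\|,\|A^{-1}\|,1+\gamma,1/\alpha\}$. For the state barrier, $\gamma$ is replaced here by the maximum of $1$ and the values of $\lambda'(y-\psi)$.

### 7.1 Controls that do not act on the active set

**Proposition 7.1.** *At every iterate, the Newton system with weights (20) can be solved to relative accuracy $\varepsilon$ in $\tilde O(N)$ operations in each of the following cases.*

*(i) There are no control bounds, so that $U(p)=p/\alpha$.*

*(ii) $\omega\subset\Sigma$, as for boundary control.*

*(iii) $\mu=0$, and each edge across which $\chi_\omega U'(p)$ jumps has an end in $\Sigma$.*

*(iv) $\mu=0$, the penalty method is used, and no component of $\Omega_0$ meets both $\{x\in\omega:U'(p)=0\}$ and $\{\lambda'(y-\psi)>0\}$.*

*Proof.* In each case one of the weights is constant on each component of $\Omega_0$. So $\mathcal D=0$, and Theorem 2.2 applies. □

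In cases (i) to (iii) the state-active set is arbitrary. Cases (i) and (ii) cover the second class of [17] in our discrete setting. Case (iv) is the situation of the conjecture there, provided that a hypersurface as in Assumption 2.1(iii) separates the two active sets. Their distance plays no role.

### 7.2 Simultaneous constraints with irregular active sets

We now drop all assumptions on the shape and relative position of the active sets. The roughness of $c$ is controlled through the adjoint equation.

**Lemma 7.2.** *Let $\varphi:\mathbb R\to\mathbb R$ be locally absolutely continuous. For every grid function $p$,*

$$\|\nabla\varphi(p)\|_{2,\Omega}^2\le n^{d-2}\,\|A_hp\|_{L_1}\int_{\mathbb R}\varphi'(t)^2\,dt.$$

*Proof.* We may assume that the integral is finite. Put $\Psi(t)=\int_0^t\varphi'^2$. By the Cauchy–Schwarz inequality, $(\nabla_e\varphi(p))^2\le\nabla_ep\,\nabla_e\Psi(p)$. Since $a_e\ge1$ and $a_0p\Psi(p)\ge0$, the left-hand side is at most $\langle Ap,\Psi(p)\rangle\le\|Ap\|_1\sup|\Psi|$. Finally, $\|Ap\|_1=n^{d-2}\|A_hp\|_{L_1}$. □

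**Assumption 7.3.** (Slater point and moderate residual) Let $0<\alpha\le1$ and $0\le\mu\le1$. There are $R\ge1$ and $0<\kappa\le1$ such that:

(i) $|u_a|,|u_b|,\|y_d\|_{L_1}\le R$, and $\|A_h^{-1}f\|_\infty\le R\|f\|_\infty$ for all $f$;

(ii) some $\hat u$ satisfies $u_a+\kappa\le\hat u\le u_b-\kappa$ and $\hat y:=A_h^{-1}\chi_\omega\hat u\le\psi-\kappa$;

(iii) the iterate satisfies $\|r_1\|_{L_1}\le R$ and $\|A_h^{-1}r_2\|_\infty\le\kappa/2$.

The tolerances in (iii) do not shrink with $h$, $\alpha$, $\mu$ or $1/\gamma$. The following is the usual Slater argument for multipliers, with residuals included. From here on constants may also depend on $R$ and $\kappa$.

**Lemma 7.4.** *Under Assumption 7.3, $\|A_hp\|_{L_1}\le C$.*

*Proof.* Let $u=U(p)$ and $v=A_h^{-1}\chi_\omega(u-\hat u)$. Since $u_a\le u\le u_b$, we have $\|v\|_\infty\le2R^2$ and $\|y\|_\infty\le R^2+1$. Moreover,

$$v=y-A_h^{-1}r_2-\hat y\ge y-\psi+\kappa/2.$$

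By (19) and $h^d\#\Omega\le1$, this implies

$$(\lambda(y-\psi),v)_h\ge\tfrac\kappa2\|\lambda(y-\psi)\|_{L_1}-1.$$

The function $\hat p=P(\hat u)$ satisfies $U(\hat p)=\hat u$ and $|\hat p|\le R+1/\kappa$. Since $U$ is monotone,

$$(A_hp,v)_h=(p,\chi_\omega(u-\hat u))_h\ge(\hat p,\chi_\omega(u-\hat u))_h\ge-C.$$

Testing the definition of $r_1$ with $v$ now gives $\|\lambda(y-\psi)\|_{L_1}\le C$. The same definition then bounds $\|A_hp\|_{L_1}$. □

**Theorem 7.5.** *Let Assumptions 2.1 and 7.3 hold, with $\omega$ as above and $\mu>0$. Then the Newton system with weights (20) can be solved to relative accuracy $\varepsilon$ in*

$$\tilde O\big(N+(\alpha\mu)^{-3/4}\big)\quad(d=2),\qquad\tilde O\big(N+h^{-2}(\alpha\mu)^{-1}\big)\quad(d=3)$$

*operations. In particular, the cost is $\tilde O(N)$ if $\alpha\mu\ge h^{8/3}$ for $d=2$, or $\alpha\mu\ge h$ for $d=3$. The state regularization enters only through $\log\Theta$.*

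*Proof.* Let $\varphi=\log U'$. At $t=P(u)$ we have $\varphi'(t)=-P''(u)/P'(u)^2$. With $s_a=u-u_a$ and $s_b=u_b-u$,

$$P'=\alpha+\mu s_a^{-2}+\mu s_b^{-2},\qquad(P'')^2\le4\mu^2(s_a^{-6}+s_b^{-6}).$$

Therefore

$$\int_{\mathbb R}\varphi'^2\,dt=\int_{u_a}^{u_b}\frac{(P'')^2}{(P')^3}\,du\le2\int_0^\infty\frac{4\mu^2\,ds}{(\alpha s^2+\mu)^3}=\frac{3\pi}{2\sqrt{\alpha\mu}}.$$

Each component of $\Omega_0$ lies either outside $\omega$, where $c=0$, or inside $\omega$, where $\nabla\log c=\nabla\varphi(p)$. By (3) and Lemmas 7.2 and 7.4,

$$\mathcal D\le C\,n^{d-2}(\alpha\mu)^{-1/2}.$$

Now apply Theorem 2.2. □

**Remark 7.6.** The control barrier causes a duality gap of at most $2\mu$. By strong convexity it changes the optimal control by at most $2\sqrt{\mu/\alpha}$ in $L_2$. For fixed $\alpha$, the nearly linear range of Theorem 7.5 thus reaches barrier errors of order $h^{4/3}$ for $d=2$ and $h^{1/2}$ for $d=3$. The classical finite element error bound for this problem class has order essentially $h^{2-d/2}$ [14]. So the barrier can be reduced to that level in both dimensions. Where better discretization orders hold for $d=3$, Theorem 7.5 does not reach them at nearly linear cost.

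In two dimensions the barrier can be removed altogether. The price is a weak form of the measure condition that is used for bang-bang control in [17, Sec. 7].

**Proposition 7.7.** *Let $d=2$ and $\mu=0$, and let Assumptions 2.1 and 7.3 hold, with $\omega$ as above. Suppose that for $\delta=h^{4/3}$*

$$h^2\,\#\big\{x\in\omega:\ |p(x)-\alpha u_a|\le\delta\ \text{ or }\ |p(x)-\alpha u_b|\le\delta\big\}\le R\,\delta^{1/2}.$$

*Then the Newton system with weights (20) can be solved to relative accuracy $\varepsilon$ in $\tilde O(N)$ operations.*

*Proof.* $\mathcal D$ is at most the number of edges in $\omega$ across which $U'(p)$ jumps. On such an edge, some $t\in\{\alpha u_a,\alpha u_b\}$ lies in the closed interval between the two values of $p$. By assumption, at most $4Rn^{4/3}$ of these edges have an end with $|p-t|\le\delta$.

On the others $|\nabla_e\varphi(p)|=2$, where $\varphi=\operatorname{Proj}_{[-1,1]}((\cdot-t)/\delta)$. Since $\int\varphi'^2=2/\delta$, Lemmas 7.2 and 7.4 bound their number by $C/\delta$. Hence $\mathcal D\le Cn^{4/3}$, and $\mathcal D^{3/2}\le CN$. □

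## 8 Conclusion and Outlook

For the grid discretizations of Assumption 2.1, fast solution of (1) does not require that the control act on the state-active set. It is enough that one of the two weights has moderate energy away from a hypersurface. For pure state constraints this holds automatically. For simultaneous constraints it follows from the adjoint equation, under the hypotheses of Theorem 7.5 or Proposition 7.7.

The results are complexity bounds in exact arithmetic. The hidden powers of the logarithm are large, and the tolerance $\tau$ is far below machine precision. No numerical experiments have been made, and a practical version would need a sharper analysis of the error propagation between levels. We have not bounded the number of Newton steps, and Assumption 7.3(iii) has to be maintained by the outer iteration.

It remains open whether the range $\alpha\mu\ge h$ in three dimensions can be enlarged without regularity of the free boundary. Parabolic problems and discretizations without a maximum principle are also not covered, since Sections 3 and 4 rely on truncation and on pointwise bounds valid for $d\le3$.
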